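# The Threshold for Approximate Equilibria in Directed Discrete Preference Games Is Two

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a discrete preference game, each agent of a social network picks a point of a finite metric space, and pays her weighted distance to her neighbours and to her preferred points. Lolakapuri, Bhaskar, Narayanam, Parija and Dayama showed that pure equilibria are PLS-hard to compute in undirected networks, and need not exist in directed ones. We determine how much stability can be guaranteed in spite of this.

Every such game with nonnegative weights, directed or not and on any finite metric space, has a 2-approximate pure equilibrium, which can be found in polynomial time. Our main result is that for directed networks the factor 2 is optimal. For every $\varepsilon>0$, some directed game has no $(2-\varepsilon)$-approximate equilibrium. Further, for $\varepsilon<1/2$ and a fixed metric space depending on $\varepsilon$, it is NP-hard to distinguish such games from directed games with a $(1+\varepsilon)$-approximate equilibrium. For undirected networks, we also show that polynomially many suitably scheduled best responses lead from any strategy profile to a $(3+\varepsilon)$-approximate equilibrium.

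## 1 Introduction

People choose opinions, technologies and places to live partly by their own tastes, and partly by the choices of those around them. *Discrete preference games*, due to Chierichetti, Kleinberg and Oren [6], model this trade-off when the options form a finite metric space. Each agent is a vertex of a social network, and her cost is a weighted sum of the distances from her choice to her preferred option and to the choices of her neighbours. Ferraioli, Goldberg and Ventre [8] studied a closely related model with two options.

The model predicts that agents settle at a pure Nash equilibrium. Lolakapuri et al. [12] found two obstacles to this prediction. When influence is symmetric, an equilibrium exists but is PLS-hard to find. When influence is directed, there may be no equilibrium at all.

The known positive results restrict the game, most often through the metric space. Equilibria exist and can be found efficiently, even in directed networks, for tree metrics and products of path metrics [12]. Ishizuka and Kamiyama [11] treat the uniform metric in unweighted undirected networks, and certain product structures. In undirected networks one can also minimise the potential globally if the metric is orientable modular, by a theorem of Hirai [10].

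We leave the metric space and the network unrestricted, and relax the equilibrium condition instead. In a *$\beta$-approximate equilibrium*, no agent pays more than $\beta$ times the cost of her best response. This describes agents who change their minds only for a substantial gain. Such a relaxation does not always help. In general congestion games, approximate equilibria are PLS-hard to compute for every constant factor [15].

The closest earlier work is by Anshelevich and Sekar [1]. They study directed coordination games in which an agent *gains utility* from each neighbour who makes exactly the same choice. They show that 1.618-approximate equilibria always exist, and that no factor below $\sqrt2$ can be guaranteed. Related utility models are studied in [2, 14]. For cut and party affiliation games, $(3+\varepsilon)$-approximate equilibria can be computed efficiently [3, 4]. These results do not carry over to our setting. They involve no general metric, and turning utilities into costs does not preserve multiplicative guarantees. We know of no earlier constant bound for discrete preference games on general metric spaces.

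### Our Contribution

Weights are nonnegative throughout. Our first result is that both obstacles disappear at the factor 2.

**Result 1.** *Every discrete preference game, on any weighted directed or undirected network and any finite metric space, has a 2-approximate equilibrium. One can be computed in polynomial time.*

The algorithm is short, and fixes each agent's strategy once. One might expect a more careful method to do better. Our main result is that in directed networks none can.

**Result 2.** *For every $\varepsilon>0$, there is a directed discrete preference game with no $(2-\varepsilon)$-approximate equilibrium.*

The nonexistence example of [12] confines each agent to two strategies by giving her many stubborn neighbours. These neighbours add a large cost that she cannot avoid, so the example rules out only factors close to 1. To approach 2, we must leave the agents free to move far from their intended strategies. They could then escape any contradiction by gathering at common points. We prevent this by building both the network and the metric space over a graph of large girth. There, agents who stray can excuse only a smaller number of other agents for straying, and so nobody strays. The resulting games are very large, and grow as $\varepsilon$ decreases.

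The factor 2 is also the computational threshold for directed networks.

**Result 3.** *For every $\varepsilon\in(0,1/2)$, there is a fixed finite metric space on which it is NP-hard to distinguish directed games with a $(1+\varepsilon)$-approximate equilibrium from those with no $(2-\varepsilon)$-approximate equilibrium.*

Result 1 says nothing about social cost, or about whether agents can reach the equilibrium by their own moves. For undirected networks we obtain both, with a larger constant.

**Result 4.** *In an undirected game on any finite metric space, from any profile, one can compute a sequence of best responses that ends at a $(3+\varepsilon)$-approximate equilibrium. The time taken is polynomial in the input size and $1/\varepsilon$.*

With $k$ strategies, this yields a $(3+\varepsilon)$-approximate equilibrium of an undirected game whose social cost is within $O(\log k/\log\log k)$ of the optimum.

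## 2 Preliminaries

A game consists of a *neighbourhood graph* $G=(V,E)$ on $n$ players, without loops, and a finite metric space $(L,d)$ of strategies, also called points. We write $N_i$ for the out-neighbours of player $i$. The arc $(i,j)$ has weight $w_{ij}\ge0$. As in [12], player $i$ has a penalty $p_i(x)$ for each point $x$, which we take to be nonnegative. Her cost in the profile $z$ is
$$c_i(z)=\sum_{x\in L}p_i(x)\,d(x,z_i)+\sum_{j\in N_i}w_{ij}\,d(z_i,z_j).$$
All numbers are rational, and the metric is given explicitly.

If $p_i$ is positive at just one point, that point is the *preferred strategy* of $i$. In the *unweighted model* with parameter $\alpha$, every player has a preferred strategy with penalty $\alpha$, and every arc has weight $1-\alpha$.

Let $\mathrm{opt}_i(z)=\min_{x\in L}c_i(x,z_{-i})$. The profile $z$ is a *$\beta$-approximate equilibrium*, or *$\beta$-equilibrium*, if $c_i(z)\le\beta\,\mathrm{opt}_i(z)$ for all $i$.

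The game is *undirected* if $w_{ij}=w_{ji}$ for all $i,j$. It then has the exact potential
$$\Phi(z)=\sum_{i\in V}\sum_{x\in L}p_i(x)\,d(x,z_i)+\sum_{\{i,j\}\in E}w_{ij}\,d(z_i,z_j).$$
The *social cost* $\sum_i c_i(z)$ lies between $\Phi(z)$ and $2\Phi(z)$.

For a set $H\subseteq L$, we write $d(x,H)=\min_{h\in H}d(x,h)$.

## 3 Nonexistence and Hardness of Approximate Equilibria

**Theorem 1.** *For every $\varepsilon\in(0,1]$, there is a directed discrete preference game with no $(2-\varepsilon)$-equilibrium. Its metric is the shortest-path metric of a graph with edge lengths $1$ and $3/2$. Such a game also exists in the unweighted directed model, for every sufficiently small $\alpha>0$.*

Each player will have a set of points as her *home*. The points carry labels, chosen so that the players cannot all be content while they are all at home. Most of the work is to show that in a $(2-\varepsilon)$-equilibrium they are all at home.

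The players are arranged in a cycle of layers. The first layer brings everyone within a constant distance of home. The following layers reduce this distance to 1, and the last two reduce it to 0. These reductions can fail for a few players. We show that the failures shrink by a constant factor in one trip around the cycle, and hence that there are none.

### 3.1 The construction

Let $\beta=2-\varepsilon$, and set
$$K=\lceil 2/\varepsilon\rceil+1,\qquad T=2K+2,\qquad \Delta=4^TK,\qquad \eta=\frac{\varepsilon}{8\Delta}.$$
Fix an integer $q>T\eta^{-T}$. In particular, $K\ge3$, $\eta q>2$ and $\varepsilon q>2$.

**The base graph.** Take a finite connected digraph whose *nodes* are divided into layers $0,\dots,T-1$, numbered modulo $T$, with the following properties.

- Each node of layer $k$ has $q$ out-neighbours, its *sources*, all in layer $k-1$.
- Each node of layer $k$ has $q$ in-neighbours, its *followers*, all in layer $k+1$.
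- The underlying undirected graph has girth greater than $40\Delta$.

Such a digraph exists. Every finite connected multigraph has finite connected covers of arbitrarily large girth, a standard consequence of the residual finiteness of free groups [13]. Apply this to a directed $T$-cycle in which each arc is repeated $q$ times.

Call the layers $T-3$, $T-2$ and $T-1$ by the names $P$, $Q$ and $R$. Nodes outside $Q\cup R$ are *anchored*. To each anchored node attach $q$ new pendant vertices, its *anchors*. Let $B$ be the resulting undirected graph. The *inputs* of a node are its sources and its anchors.

**Labels.** Let $\mathcal C$ be the set of simple directed cycles of the digraph, and mark one arc on each. A *label* is a function $\sigma:\mathcal C\to\{0,1\}$. Let $u$ be a source of $v$. A label $\sigma$ at $v$ *matches* a label $\sigma'$ at $u$ if, for every cycle $C$ containing the arc $(v,u)$,
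$$\sigma(C)\ne\sigma'(C)\iff (v,u)\text{ is the marked arc of }C.$$

No assignment of labels matches along all arcs of a cycle $C\in\mathcal C$, since the bit for $C$ would change exactly once around $C$. On the other hand, given any labels at the sources of $v$, some label at $v$ matches them all, because each cycle uses at most one arc out of $v$. In effect, the odd-cycle example of [12] is placed on every cycle at once.

**Points.** Each vertex $x$ of $B$ has a *home* $H_x$, and $L$ is the disjoint union of the homes. The home of an anchor is a single point. A point $h$ in the home of a node $v$ consists of a label and a *pointer* $\mathrm{ptr}_h(u)$ for each source $u$ of $v$.

- If $v$ is anchored, then $\mathrm{ptr}_h(u)=u$.
- If $v\in Q\cup R$, then $\mathrm{ptr}_h(u)$ is any vertex of $B$ that can be reached from $u$ in at most two steps without visiting $v$. It may be $u$ itself.

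The home $H_v$ contains all such combinations of a label and pointers.

**Distances.** Join the points by the following edges. In (E2)–(E4), $u$ is a source of $v$ and $h\in H_v$.

- **(E1)** The point of each anchor of $v$ is joined to all of $H_v$, with length 1.
- **(E2)** If $\mathrm{ptr}_h(u)=u$, then $h$ is joined, with length 1, to every point of $H_u$ whose label it matches.
- **(E3)** If $v\in R$ and $\mathrm{ptr}_h(u)=x\neq u$, then $h$ is joined, with length 1, to every point of $H_x$ that has an (E2) edge to $H_u$.
- **(E4)** If $v\in Q$ and $\mathrm{ptr}_h(u)=x\neq u$, then $h$ is joined, with length $3/2$, to every point of $H_x$ that has an edge of type (E1), (E2) or (E3) to $H_u$.

Let $d$ be the shortest-path metric of this graph.

The graph is connected. The home of an anchored node lies in one component by (E1). Every point of $H_u$ has a neighbour in $H_v$ for each follower $v$ of $u$, so the same holds for nodes of $R$, and then for nodes of $Q$. Finally, $B$ is connected, and adjacent vertices of $B$ have adjacent homes.

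All distances are multiples of $1/2$. No edge lies inside a home, so distinct points of a home are at distance at least 2.

**The game.** Fix $M\ge1$ with $(1-\varepsilon/3)^M\operatorname{diam}(L)\le1$. There are three kinds of players.

- Each anchor is a player with no outgoing arcs. She prefers the point of her home, with penalty 1.
- Each node $v$ has a *gate*. She has an arc of weight 1 to the representative of each input of $v$.
- Each node $v$ of layer 0 also has a chain of $M$ *filters*. Each filter has an arc of weight 2 to every anchor of $v$, and an arc of weight $q$ to her predecessor in the chain. The predecessor of the first filter is the gate of $v$.

The *representative* of a node of layer 0 is its last filter. Any other node is represented by its gate, and an anchor represents herself. Gates and filters have no penalties. Call this game $\Gamma$.

### 3.2 Properties of the metric space

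The first claim provides cheap deviations for the gates.

**Claim 1.** *Let $v$ be a node. For each source $u$ of $v$, let $z_u$ be a point, and let $\delta_u=d(z_u,H_u)$. Then some $h\in H_v$ has $d(h,z_u)\le1+\delta_u$ for all sources $u$.*

*If $v\in Q\cup R$, we can require more of the same point $h$. For every source $u$ such that $\delta_u=1$ and $z_u$ lies in a home on $u$'s side of the edge $uv$, we have $d(h,z_u)\le3/2$ if $v\in Q$, and $d(h,z_u)\le 1$ if $v\in R$.*

*Proof.* For each $u$, take a point of $H_u$ nearest to $z_u$. Give $h$ a label that matches all of these, and set $\mathrm{ptr}_h(u)=u$. This proves the first statement.

For a source as in the second statement, $z_u$ has an edge of length 1 to $H_u$. Let $\mathrm{ptr}_h(u)$ instead be the vertex whose home contains $z_u$, which is at most two steps from $u$. If $v\in Q$, then (E4) joins $h$ to $z_u$. If $v\in R$, then $u\in Q$, where all edges of length 1 have type (E2), and so (E3) joins $h$ to $z_u$. ∎

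Each edge joins the homes at the two ends of a short path in $B$, which we call its *route*. The possible routes are as follows.

| Type | Route |
|---|---|
| (E1), (E2) | a single edge of $B$ |
| (E3) | $R\,Q\,P$ or $R\,Q\,R$ |
| (E4) | $Q\,P\,x$, where $x$ is a neighbour of the $P$-node, or $Q\,P\,Q\,R$ |

In particular, only (E2) edges join the homes of adjacent nodes.

Let $u$ be an input of $v$. An *exit* for $(v,u)$ is an edge whose route contains $uv$, traversed from $u$'s side to $v$'s side. A point $h$ *points at* $u$ if it lies in the home of a follower of $v$ and $\mathrm{ptr}_h(v)=u$. For a given $v$, a point points at no more than one input.

**Claim 2.** *Consider an exit for $(v,u)$.*

*(a) If $v$ is anchored, the exit starts in $H_u$. Either it has length $1$ and ends in $H_v$, or else $v\in P$, the exit has length $3/2$, and its end points at $u$.*

*(b) If $v\in Q$, the exit ends in $H_v$ or its end points at $u$. If it starts at distance exactly $1$ from $H_u$, then it has length $3/2$ and ends in $H_v$.*

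*(c) If $v\in R$, the exit ends in $H_v$.*

*Proof.* (a) Apart from $uv$ itself, the only routes containing $uv$ are the (E4) routes $w\,v\,u$, with $w\in Q$ and $v\in P$.

(b) Suppose the exit does not end in $H_v$. Then its route is $u\,v\,w$, of type (E3), or $v'\,u\,v\,w$, of type (E4), where $w\in R$ and $v'\in Q$. In both cases its end lies in $H_w$ and has an (E3) edge to $H_u$. Hence the end points at $u$.

In the first case the start lies in $H_u$. In the second, the start lies in $H_{v'}$ and has $\mathrm{ptr}(u)=w\ne u$, so it has no edge to $H_u$. Thus an exit starting at distance exactly 1 from $H_u$ ends in $H_v$. Its route has more than one edge and ends in $Q$, so it has type (E4).

(c) A node of $R$ is never an interior vertex of a route. ∎

The ball of radius $16\Delta$ around $v$ in $B$ is a tree. Let $S_{vu}$ be the union of the homes in the branch of this tree that begins with $u$. Consider a path of length less than $4\Delta$ that starts within distance $\Delta$ of $H_u$. Its routes stay within distance $1+3\Delta+12\Delta\le16\Delta$ of $v$. Such a path can therefore leave $S_{vu}$ only through an exit for $(v,u)$.

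### 3.3 Nonexistence of approximate equilibria

Suppose that $\Gamma$ has a $\beta$-equilibrium, and fix one. Each anchor is at home, since she can achieve cost 0. Write $y_v$ for the strategy of the gate of $v$. Write $z_x$ for the strategy of the representative of a vertex $x$, and let $\delta_x=d(z_x,H_x)$.

We first show that the filters keep everyone near home.

**Claim 3.** *If $v$ is in layer $0$, then $\delta_v\le K$, and if also $y_v\in H_v$, then $z_v=y_v$. For every node $v$, both $\delta_v$ and $d(y_v,H_v)$ are at most $\Delta$.*

*Proof.* Let $v$ be in layer 0, and write $\delta(y)=d(y,H_v)$. The anchors of $v$ have only (E1) edges. So a point $y$ is at distance $1+\delta(y)$ from each of them other than $y$ itself, and its total distance to them is at least $q(1+\delta(y))-2$.

Consider a filter at $y$ whose predecessor is at $y'$. The point of $H_v$ nearest to $y'$ would cost her $q(2+\delta(y'))$. The equilibrium condition, divided by $q$, gives
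$$2\delta(y)+d(y,y')\le(2-\varepsilon)(2+\delta(y'))-2+4/q<2+(2-\varepsilon)\delta(y').$$
If $\delta(y')=0$, this forces $y\in H_v$ and $d(y,y')<2$, so $y=y'$. In general, using $d(y,y')\ge\delta(y)-\delta(y')$, we get
$$\delta(y)-2/\varepsilon<(1-\varepsilon/3)\,\bigl(\delta(y')-2/\varepsilon\bigr).$$
By the choice of $M$, we have $\delta_v\le2/\varepsilon+1\le K$.

Now let $v$ be any node, with $m$ inputs, and suppose $\delta_u\le t$ for all its sources, where $t\ge3$. By Claim 1, some $h\in H_v$ costs the gate at most $m(1+t)$, so $y_v$ costs her at most $2m(1+t)$. Summing the triangle inequality over the inputs gives $d(y_v,h)\le3(1+t)\le4t$. Induction over the layers $1,\dots,T-1,0$ gives the bound $4^TK=\Delta$. ∎

Call a source $u$ of $v$ *$t$-good for $v$* if $\delta_u\le t$ and $z_u\in S_{vu}$. The next claim shows that a gate with mostly good sources is drawn towards home.

**Claim 4.** *Let $0\le t\le K$, and suppose that all but at most $\eta q$ sources of $v$ are $t$-good for $v$.*

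*(a) If $v$ is anchored, with $t\le1$ in case $v\in P$, then $d(y_v,H_v)<1+t/2$.*

*(b) If $v\in Q$ and $t\in\{0,1\}$, then $d(y_v,H_v)\le t$.*

*(c) If $v\in R$ and $t\le1$, then $y_v\in H_v$.*

*Proof.* Call the anchors of $v$ and its $t$-good sources *good inputs*. We give each input $u$ two numbers $r_u$ and $s_u$. If $u$ is not good, let $r_u=1+\delta_u$ and $s_u=2r_u$. For good inputs, use the following values.

| Case | $r_u$ | $s_u$ |
|---|---|---|
| (a) | $1+\delta_u$ | $2+t/2+\delta_u$ |
| (b) | $1+\delta_u/2$ | $2+\delta_u$ |
| (c) | $1$ | $2$ |

In cases (b) and (c), good inputs have $\delta_u\in\{0,1\}$. So in every case, Claim 1 gives a point within distance $r_u$ of $z_u$ for all inputs $u$.

We have $r_u\ge1$, $s_u\le4\Delta$ and $\sum_u s_u\ge2\sum_u r_u$. The last inequality needs checking only in case (a). There, $s_u-2r_u$ equals $t/2$ for each of the $q$ anchors, and is at least $-t/2$ for each of the $q$ sources. The equilibrium condition now gives
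$$\sum_u d(y_v,z_u)\le(2-\varepsilon)\sum_u r_u\le\sum_u s_u-\varepsilon q.$$
Hence at least $\varepsilon q/(4\Delta)=2\eta q$ inputs satisfy $d(y_v,z_u)<s_u$.

Among these inputs, at most $\eta q$ are not good, at most one has $y_v\in S_{vu}$, and $y_v$ points at no more than one. Since $\eta q>2$, there is a good input $u$ such that $d(y_v,z_u)<s_u$, $y_v\notin S_{vu}$, and $y_v$ does not point at $u$. Let $\Pi$ be a shortest path from $z_u$ to $y_v$. It starts in $S_{vu}$ and ends outside it, so it contains an exit. We apply Claim 2.

(a) The exit starts in $H_u$, after length at least $\delta_u$. So the part of $\Pi$ that begins with the exit has length less than $2+t/2$. If the exit ends in $H_v$, we are done. Otherwise $v\in P$, the exit has length $3/2$, and its end is not $y_v$. That part of $\Pi$ then has length at least $5/2\ge2+t/2$, a contradiction.

(b) If the last edge of $\Pi$ is an exit, then $y_v\in H_v$, because $y_v$ does not point at $u$. This covers the case $\delta_u=0$, where $\Pi$ has length less than 2 and is a single edge.

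Otherwise $\delta_u=t=1$, and $\Pi$ has length less than 3. So $\Pi$ has two edges, and the first is an exit. This exit has length $3/2$ and ends in $H_v$. The second edge must then have length 1, and $d(y_v,H_v)\le1$.

(c) The path has length less than 2. It is therefore a single exit, and ends in $H_v$. ∎

**Claim 5.** *For every node $v$, we have $y_v=z_v\in H_v$.*

*Proof.* Let $n_k$ be the number of nodes $v$ in layer $k$ with $\delta_v>0$. A source with $\delta_u=0$ is 0-good for all its followers. Apply Claim 4 with $t=0$, together with Claim 3 in layer 0. It shows that a node with $\delta_v>0$ has more than $\eta q$ sources with $\delta_u>0$. Each source has $q$ followers, so
$$n_k\le n_{k-1}/\eta\qquad\text{for all }k\text{ modulo }T.\tag{1}$$

Next, define the target distances
$$t_k=\begin{cases}K-k/2&\text{if }0\le k\le 2K-4,\\ 1&\text{if }2K-3\le k\le T-2,\\ 0&\text{if }k=T-1.\end{cases}$$
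Let $v$ be in a layer $k\in\{1,\dots,T-1\}$, and suppose that all but at most $\eta q$ of its sources are $t_{k-1}$-good for it. Then $\delta_v\le t_k$, by Claim 4:

- For $k\le2K-4$, we have $\delta_v<1+t_{k-1}/2\le t_{k-1}$, and distances are multiples of $1/2$.
- For $k=2K-3=T-5$, we have $\delta_v<2$, and no edge of length $3/2$ meets a home in this layer.
- For $k=T-4$ and $k=T-3$, we have $\delta_v<3/2$.
- For the last two layers, use parts (b) and (c).

Let $b_k$ be the number of nodes $v$ in layer $k$ with $\delta_v>t_k$. Then $b_0=0$ by Claim 3, and $b_{T-1}=n_{T-1}$.

We count the arcs $(v,u)$ from layer $k$ such that $u$ is not $t_{k-1}$-good for $v$. At most $qb_{k-1}$ of them have $\delta_u>t_{k-1}$. For the others, $z_u\notin S_{vu}$. This means that the short path in $B$ from $u$ to the vertex whose home contains $z_u$ begins with the edge $uv$. For a given $u$, this happens for at most one of its $q$ followers, and only if $\delta_u>0$. Therefore
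$$\eta q\,b_k\le q\,b_{k-1}+n_{k-1}.$$

By (1), $n_{k-1}\le\eta^{-(k-1)}n_0$, and induction gives $b_k\le k\eta^{-k}n_0/q$. Going once around the layers,
$$n_0\le\frac{n_{T-1}}{\eta}=\frac{b_{T-1}}{\eta}\le\frac{T\eta^{-T}}{q}\,n_0.$$
Since $q>T\eta^{-T}$, we get $n_0=0$, and then every $n_k$ is zero by (1).

Finally, let $v$ be in layer 0. Claim 4 with $t=0$ gives $y_v\in H_v$, and Claim 3 gives $z_v=y_v$. ∎

*Proof of Theorem 1.* We show that every node $v$ has a source $u$ such that $z_v$ and $z_u$ are adjacent. By Claims 1 and 5, the gate of $v$ has a strategy at distance 1 from all her inputs.

If $v\in Q\cup R$, she therefore pays less than $2q$. So some source has $d(z_v,z_u)<2$, and these two points are adjacent.

If $v$ is anchored, she pays less than $4q$, of which exactly $q$ is due to the anchors. So some source has $d(z_v,z_u)<3$. Suppose that $z_u$ and $z_v$ are not adjacent. Then they have a common neighbour $h$, which lies outside $H_u\cup H_v$. The path $z_u,h,z_v$ contains an exit for $(v,u)$. By Claim 2(a), this is its first edge, and $h$ points at $u$. But then $\mathrm{ptr}_h(v)\ne v$, so $h$ has no edge to $H_v$, a contradiction.

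An edge between $z_v$ and $z_u$ has type (E2), so their labels match. Thus every node has an outgoing arc along which the labels match. Following these arcs, we find a simple directed cycle that matches everywhere, which is impossible. Hence $\Gamma$ has no $\beta$-equilibrium.

Since $\Gamma$ is finite, there is a rational $\theta>0$ such that
$$\text{every profile } z \text{ of }\Gamma\text{ has a player } i \text{ with } c_i(z)>\beta\,\mathrm{opt}_i(z)+\theta.\tag{2}$$

For the unweighted model, replace each arc of weight $w$ by $w$ directed paths of two arcs, each through a new player. Give every player other than the anchors an arbitrary preferred strategy. Let $D_0=\operatorname{diam}(L)$, and suppose that $\alpha>0$ satisfies $2\alpha D_0<(1-\alpha)\min\{1,\theta\}$.

In a $\beta$-equilibrium, each new player copies her only neighbour. Indeed, copying costs at most $\alpha D_0$, and anything else costs at least $1-\alpha$. The anchors are at home. Each gate and filter then has $1-\alpha$ times her cost function in $\Gamma$, plus a term between $0$ and $\alpha D_0$. This contradicts (2). ∎

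### 3.4 Hardness of finding approximate equilibria

**Theorem 2.** *For every $\varepsilon\in(0,1/2)$, there is a finite metric space on which it is NP-hard to distinguish directed games that have a $(1+\varepsilon)$-equilibrium from those that have no $(2-\varepsilon)$-equilibrium. In particular, for each rational $\beta\in(1,2)$, deciding whether a directed game has a $\beta$-equilibrium is NP-complete.*

*Proof.* We reduce from Monotone 3-SAT, which is NP-complete [9]. Here each clause has at most three literals, which are all positive or all negative.

Take $\Gamma$, $L$, $q$, $\theta$ and $D_0$ as above. Let $\omega=\min\{1/3,\ \theta/(6D_0)\}$, and fix an integer $D\ge(3q+1)D_0/(\varepsilon\omega)$. Then $D>6D_0/\varepsilon$. The metric space consists of two copies $L^0$ and $L^1$ of $L$, with distance $D$ between any two points of different copies.

Each variable is a player with no arcs and no penalties. We read her as true if she plays in $L^1$. Each clause has its own copy of $\Gamma$, whose *side* is $L^0$ for a positive clause and $L^1$ for a negative clause. Its anchors prefer their points on that side. Each of its gates and filters has an additional arc of weight $\omega$ to every variable of the clause. Thus a clause is satisfied exactly when one of its variables plays outside its side.

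Suppose the formula is satisfiable. Place the variables accordingly, and the anchors at their preferred points. Place the gates and filters anywhere on their own sides. Consider a gate or filter whose clause has $k\ge1$ satisfying variables. She pays at most $k\omega D+(3q+1)D_0\le(1+\varepsilon)k\omega D$. Any strategy on her side costs at least $k\omega D$, and any other strategy costs at least $qD\ge k\omega D$. So this is a $(1+\varepsilon)$-equilibrium.

Conversely, suppose that a $(2-\varepsilon)$-equilibrium leaves some clause unsatisfied. Its variables and anchors all play on its side. A filter of this clause pays at least $2qD$ off that side, and at most $qD+(2q+1)D_0$ on it. Since $D>6D_0/\varepsilon$, she plays on it.

A gate whose neighbours are all on that side pays at least $qD$ off it, and at most $(2q+1)D_0$ on it, so she too plays on it. By induction over the layers $1,\dots,T-1,0$, this applies to all gates of the clause.

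We obtain a profile of $\Gamma$. On this side, the additional arcs contribute between $0$ and $3\omega D_0\le\theta/2$ to any cost. Hence $c_i\le(2-\varepsilon)\,\mathrm{opt}_i+\theta$ for every player of $\Gamma$, contradicting (2).

For the last statement, take $\varepsilon<\min\{\beta-1,\,2-\beta\}$. ∎

## 4 Algorithms for Computing Approximate Equilibria

### 4.1 An algorithm for arbitrary networks

The algorithm fixes players one at a time, and leaves those it never fixes at a common point. This outline is shared with the one-shot algorithm of Anshelevich and Sekar [1], and the Tree Metric Algo of [12] also starts from a common point. Here, the moment at which a player is fixed depends only on the weights, and her choice ignores all unfixed neighbours.

For a set $F$ of fixed players, let
$$m_i=\sum_{x\in L}p_i(x)+\sum_{j\in N_i\cap F}w_{ij},\qquad u_i=\sum_{j\in N_i\setminus F}w_{ij},$$
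$$g_i(y)=\sum_{x\in L}p_i(x)\,d(x,y)+\sum_{j\in N_i\cap F}w_{ij}\,d(y,z_j).$$
Thus $g_i$ is the part of $i$'s cost that is already determined, and $m_i$ is its total weight.

> **Algorithm 1: Two-Thirds Algo**
>
> 1. Let $F\leftarrow\emptyset$, and choose any point $r\in L$.
> 2. While some $i\notin F$ has $m_i\ge2u_i$, let $z_i$ be a minimiser of $g_i$, and add $i$ to $F$.
> 3. Set $z_i\leftarrow r$ for all $i\notin F$.

**Theorem 3.** *The Two-Thirds Algo computes a $2$-equilibrium of any discrete preference game with nonnegative weights and penalties, in polynomial time.*

*Proof.* The loop runs at most $n$ times. Let $z$ be the output, and consider a player $i$ and a deviation $x$.

Suppose $i$ was fixed in Step 2, and take $m_i$, $u_i$ and $g_i$ at that moment. The triangle inequality and the choice of $z_i$ give
$$m_i\,d(z_i,x)\le g_i(z_i)+g_i(x)\le2g_i(x).$$
Since $u_i\le m_i/2$, we get $u_i\,d(z_i,x)\le g_i(x)$. Each neighbour $j$ that was not yet fixed satisfies $d(z_i,z_j)\le d(x,z_j)+d(z_i,x)$, wherever she ends up. Using $g_i(z_i)\le g_i(x)$ again,
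$$c_i(z)\le c_i(x,z_{-i})+u_i\,d(z_i,x)\le c_i(x,z_{-i})+g_i(x)\le2c_i(x,z_{-i}).$$

Now suppose $i$ was never fixed, and take $m_i$, $u_i$ and $g_i$ for the final set $F$. Then $m_i<2u_i$, and her unfixed neighbours are all with her at $r$. So
$$c_i(z)=g_i(r)\le g_i(x)+m_i\,d(x,r)\le2\bigl(g_i(x)+u_i\,d(x,r)\bigr)=2c_i(x,z_{-i}).\qquad∎$$

The proof considers one player at a time. It therefore remains valid if each player measures distances in her own metric on $L$.

### 4.2 An algorithm using best responses in undirected networks

We now assume that the game is undirected, and scale the data so that all costs are integers. The *regret* of player $i$ is $\rho_i=c_i-\mathrm{opt}_i$. The *gain* of a move is the resulting decrease in the mover's cost.

We use phases of decreasing scale, with two kinds of moves in each phase, following Caragiannis et al. [4, 5]. Their analysis needs the potentials of different equilibria to be within a bounded ratio, which fails in discrete preference games. We control the total regret instead.

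Let $\varepsilon\in(0,1]$, and let $z^0$ be the initial profile. Set
$$\gamma=3+\varepsilon/2,\qquad\Lambda=\lceil4500\,n/\varepsilon^2\rceil,\qquad\tau_k=\Phi(z^0)/\Lambda^k.$$

> **Algorithm 2: Best Response Algo**
>
> Initially no player is frozen. For $k=0,1,\dots$, while $\tau_k\ge1$, run the following phase.
>
> 1. Declare every player who is not frozen to be *cautious*.
> 2. While one of these rules applies, use the first that does.
>    - (i) A cautious player with $c_i\le\tau_k$ becomes *eager*.
>    - (ii) A cautious player with $c_i>\gamma\,\mathrm{opt}_i$ plays a best response.
>    - (iii) An eager player with $\rho_i>\tau_{k+1}$ plays a best response.
> 3. Freeze all cautious players permanently.

At the start of phase $k$, every player who is not frozen has regret at most $\tau_k$. For $k=0$ this follows from $c_i\le\Phi$, and afterwards from rule (iii).

Let $\kappa=(\gamma-3)/(\gamma-1)$, so that $\kappa\ge\varepsilon/5$. Let $\Phi_{\rm eager}$ be the sum of those terms of $\Phi$ that involve an eager player.

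**Claim 6.** *The total gain of the moves in phase $k$ is at most $3n\tau_k/\kappa$. Throughout the phase, $\Phi_{\rm eager}\le3n\tau_k/2$.*

*Proof.* When $i$ considers deviating to $x$, a neighbour $j$ contributes $w_{ij}\bigl(d(z_i,z_j)-d(x,z_j)\bigr)$ to the gain. By the triangle inequality,
$$-d(z_i,x)\ \le\ d(z_i,z_j)-d(x,z_j)\ \le\ -d(z_i,x)+2d(z_i,z_j).\tag{3}$$
The lower bound is attained when $z_j=z_i$.

For a cautious player $i$, let $\tilde\rho_i$ be the regret she would have if all eager players were at $z_i$. Let $e_i$ be the part of her cost that is due to eager neighbours. By (3),
$$0\le\tilde\rho_i\le\rho_i\le\tilde\rho_i+2e_i.$$
Also by (3), when a cautious neighbour $j$ moves to $z'_j$, the value $\tilde\rho_i$ rises by at most $2w_{ij}\,d(z_i,z_j')$. Define
$$\Psi=\sum_{i\text{ cautious}}\tilde\rho_i+2\Phi_{\rm eager}.$$
Then $\Psi\ge0$, and $\Psi\le n\tau_k$ at the start of the phase. We consider the three rules.

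Rule (i) does not increase any $\tilde\rho_j$, and increases $\Phi_{\rm eager}$ by at most $\tau_k$. Over the whole phase it adds at most $2n\tau_k$ to $\Psi$.

A move under rule (iii) changes no $\tilde\rho_j$. So it decreases $\Psi$ by twice its gain.

Suppose $i$ moves under rule (ii) with gain $g$, and let primes denote values after the move. Then $\tilde\rho_i\ge g-2e_i$ and $\tilde\rho'_i=0$. The other values $\tilde\rho_j$ rise by at most $2(c'_i-e'_i)$ in total. Hence
$$\Psi'-\Psi\le-(g-2e_i)+2(c_i'-e_i')+2(e_i'-e_i)=-g+2c_i'\le-\kappa g,$$
where the last step uses $g>(\gamma-1)c'_i$.

So every move decreases $\Psi$ by at least $\kappa$ times its gain. The initial value of $\Psi$ and all its increases sum to at most $3n\tau_k$. Both statements follow. ∎

**Claim 7.** *Let $i$ be frozen before phase $k$. For every $x\in L$, the value $c_i(x,z_{-i})$ differs by at most $45n\tau_k/\varepsilon$ between the start and the end of phase $k$.*

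*Proof.* If a neighbour $j$ goes from $a$ to $b$, the value changes by at most
$$w_{ij}\,d(a,b)\le w_{ij}\,d(a,z_i)+w_{ij}\,d(b,z_i).\tag{4}$$
For a move under rule (ii), the right side is at most $c_j+c'_j$. This is at most twice the gain, because $c_j>3c_j'$. By Claim 6, these moves contribute at most $6n\tau_k/\kappa$.

For a neighbour $j$ who becomes eager, apply (4) once to the whole period from that moment to the end of the phase. The first term on the right is at most $\tau_k$. The second terms, summed over all such $j$, are at most the final value of $\Phi_{\rm eager}$.

The total change is thus at most $6n\tau_k/\kappa+5n\tau_k/2\le9n\tau_k/\kappa\le45n\tau_k/\varepsilon$. ∎

**Theorem 4.** *In an undirected game, the Best Response Algo leads from any profile $z^0$ to a $(3+\varepsilon)$-equilibrium, using $O\bigl(n^2\varepsilon^{-3}\log(2+\Phi(z^0))\bigr)$ best responses.*

*Proof.* Every move in phase $k$ gains more than $\tau_{k+1}$. For rule (ii), this holds because the mover has cost greater than $\tau_k$ and saves more than two thirds of it. By Claim 6, a phase has at most $3n\Lambda/\kappa=O(n^2\varepsilon^{-3})$ moves. There are $O(\log(2+\Phi(z^0)))$ phases.

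At the end, a player who is not frozen has regret less than 1, and hence regret 0.

Suppose $i$ was frozen in phase $k$, with cost $c$. At that moment $c>\tau_k$ and $\mathrm{opt}_i\ge c/\gamma$. By Claim 7, the later phases change the cost of each of her strategies by at most
$$\sum_{\ell>k}\frac{45n\tau_\ell}{\varepsilon}\le\frac{90n\tau_k}{\varepsilon\Lambda}\le\frac{\varepsilon c}{50}.$$
So her final ratio $c_i/\mathrm{opt}_i$ is at most $\gamma(1+\varepsilon/50)/(1-\gamma\varepsilon/50)\le3+\varepsilon$. ∎

**Corollary 5.** *In an undirected game with $k$ strategies, a $(3+\varepsilon)$-equilibrium with social cost $O(\log k/\log\log k)$ times the optimum can be computed in time polynomial in the input size and $1/\varepsilon$.*

*Proof.* Minimising $\Phi$ is the 0-extension problem with $k$ terminals, which has a polynomial-time $O(\log k/\log\log k)$-approximation algorithm [7]. Start the Best Response Algo at its output. Best responses only decrease $\Phi$, and the social cost lies between $\Phi$ and $2\Phi$. ∎

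## Conclusion

Over all finite metric spaces and weighted directed networks, the best approximation factor that can be guaranteed for pure equilibria is exactly 2. This factor is achieved in polynomial time. Any smaller constant is NP-hard to achieve, even when a nearly exact equilibrium is known to exist.

Our lower bounds use directed influence in an essential way, and we do not determine the best factor achievable in polynomial time in undirected networks. They also use large, specially built metric spaces, and in the unweighted model a small value of $\alpha$. It would be interesting to find the threshold for finite subsets of Euclidean space, and for each fixed $\alpha$.
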